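# Partial Vertex Cover Below Factor 2: The Price of One Extra Color

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harder PARTIAL VERTEX COVER is to approximate than VERTEX COVER. The input is a graph with vertex weights and edge profits, and a number $s$. We want a lightest set of vertices that leaves edges of total profit at most $s$ uncovered. When the graph comes with a proper $k$-coloring, vertex cover has a classical $(2-\frac2k)$-approximation. We give a polynomial-time $(2-\frac2{k+1})$-approximation for the partial problem. Assuming the Small Set Expansion Hypothesis, every smaller constant is NP-hard to achieve, for each fixed $k\ge2$ and even with unit weights and profits. Under that hypothesis, the threshold for bipartite graphs is therefore exactly $4/3$.

On general graphs, the distance from 2 is preserved up to a constant factor. Any $(2-\delta(N))$-approximation for weighted vertex cover on at most $N$ vertices gives a $(2-\delta(4n^3)/256)$-approximation for partial vertex cover on $n$ vertices. This yields a randomized algorithm with ratio $2-\Omega(1/\sqrt{\log n})$.

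## 1 Introduction

In the VERTEX COVER problem we must touch every edge of a graph $G=(V,E)$ with a set of vertices of minimum weight. In PARTIAL VERTEX COVER, up to $s$ edges may be missed. We allow each edge $e$ to carry a profit $p_e$, and let $s$ bound the total profit missed.

At factor 2 the two problems look alike. Bshouty and Burroughs [7] obtained that factor for the partial problem by LP rounding. Combinatorial algorithms followed from Hochbaum [12], Bar-Yehuda [4], Gandhi et al. [9] and Mestre [19], whose paper is our starting point. No smaller constant is possible even for $s=0$. This was shown under the Unique Games Conjecture by Khot and Regev [15], and under $P\ne NP$ in a recent preprint [21]. To learn whether partial coverage is harder to approximate, we must look where vertex cover can be approximated below 2.

The classical such setting is a graph with a given $k$-coloring. Hochbaum [11] used the half-integrality theorem of Nemhauser and Trotter [20] to get the ratio $2-\frac2k$. For $k=2$ this is exact, while the partial problem is already NP-hard [3, 8, 13]. Könemann et al. [16] turn a Lagrangian multiplier preserving $\alpha$-approximation into a $(\frac43\alpha+\epsilon)$-approximation for partial cover. With $\alpha=2-\frac2k$ this gives $\frac43+\epsilon$ for two colors, $\frac{16}9+\epsilon$ for three, and nothing below 2 for four or more. Mestre [18] showed that the loss of $\frac43$ is unavoidable for black-box uses of such an algorithm. His bound does not rule out an approximation scheme for bipartite graphs.

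Our main result determines the threshold for every $k$. We give a $(2-\frac2{k+1})$-approximation for partial vertex cover on $k$-colored graphs. We prove a matching hardness bound under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [22]. Under SSEH, then, partial vertex cover with $k$ colors has the same threshold as vertex cover with $k+1$ colors. To our knowledge, an approximation scheme for bipartite graphs had not previously been excluded.

The second setting is the lower-order term on general graphs. Karakostas [14] approximates vertex cover within $2-\Omega(1/\sqrt{\log n})$. The best bound we know for the partial problem is due to Halperin and Srinivasan [10]. It is $2-\Omega(\log\log d/\log d)$ for maximum degree $d$. We give a reduction that treats the vertex cover algorithm as a black box and loses only a constant factor in the distance from 2. It transfers the bound of Karakostas, and any later improvement of it, to the partial problem.

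Several ingredients are borrowed. Guessing heavy vertices of the optimum comes from [9, 19], and our final rounding step is the pipage rounding of Ageev and Sviridenko [2]. Omitting a color class is Hochbaum's idea [11]; see [5] for its use when uncovered edges are paid for rather than limited. The new difficulty is that the limit $s$ must hold in every candidate solution, and not just on average. We handle it by measuring how much each candidate must be thinned, and showing that all the thinning together costs no more than one color.

## 2 LP Formulation

Weights and profits are positive rationals, and parallel edges are merged. We use OPT for both a fixed optimal solution and its weight. In the standard relaxation, $x_v$ says that $v$ is picked and $y_e$ says that $e$ is missed.

$$\begin{array}{rl}
\min\ \sum_{v\in V}w_vx_v & \\
y_e+x_u+x_v\ge1 & \forall\,e=\{u,v\}\in E\\
\sum_{e\in E}p_ey_e\le s & \\
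0\le x_v\le1,\ \ y_e\ge0 & \forall\,v\in V,\ e\in E
\end{array}\qquad(\mathrm{LP})$$

Write $t^+=\max(t,0)$. Eliminating $y$ leaves the single constraint
$$U(x):=\sum_{e=\{u,v\}}p_e(1-x_u-x_v)^+\le s.$$

The integrality gap is unbounded unless we guess. We try all solutions with at most three vertices. If OPT is larger, we guess the set $\Gamma$ of its three heaviest vertices. A vertex outside $\Gamma$ is *disallowed* if it is heavier than the lightest vertex of $\Gamma$. We fix $x=1$ on $\Gamma$ and $x=0$ on disallowed vertices. The algorithm tries every $\Gamma$ and returns the best feasible cover it finds. We analyze the correct guess, for which the LP value is at most OPT.

The following example shows where the extra color comes from. Take a complete $k$-partite graph whose first class has $2M$ vertices and whose other classes have $M$ vertices each. Attach a leaf to every vertex of the first class. Use unit weights and profits, and let $s=M$. Setting $x=\frac12$ on all non-leaves costs $(k+1)M/2$, and the guess adds only a constant.

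An integral solution gains nothing from picking leaves. It can omit more than $\sqrt M$ vertices from only one class, and it can omit at most $M$ from that class. So the gap tends to
$$\rho:=\frac{2k}{k+1}=2-\frac2{k+1}.$$

Our algorithms pass through a second kind of fractional solution. An *omission vector* $q\in[0,1]^V$ describes leaving out each vertex $v$ independently with probability $q_v$. Its *cost* is $\sum_vw_v(1-q_v)$, and its *load* is the expected profit missed,
$$F(q):=\sum_{e=\{u,v\}}p_eq_uq_v.$$

**Lemma 1.** *Let $\alpha\ge\frac43$. Suppose $q$ is 0 on $\Gamma$, is 1 on disallowed vertices, has load at most $s$, and has cost at most $w(\Gamma)+\alpha(\mathrm{OPT}-w(\Gamma))$. Then we can find a feasible cover of weight at most $\alpha\,\mathrm{OPT}$ in polynomial time.*

*Proof.* If $q_u$ and $q_v$ are both fractional, consider the line $(q_u+tw_v,\ q_v-tw_u)$. Along it the cost is constant and $F$ is concave. We can therefore make one of the two coordinates integral without increasing $F$. Repeat until at most one coordinate is fractional, and pick that vertex. It is neither disallowed nor in $\Gamma$, so it weighs at most $w(\Gamma)/3\le(\alpha-1)w(\Gamma)$. □

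The next section shows that the example above is the worst one.

**Theorem 1.** *There is a polynomial-time $(2-\frac2{k+1})$-approximation algorithm for* PARTIAL VERTEX COVER, *with arbitrary weights and profits, on graphs given with a proper $k$-coloring, $k\ge2$.*

## 3 Rounding algorithm

We first simplify the LP solution. A similar five-valued structure was used by Ageev et al. [1] for directed cuts.

**Lemma 2.** *We can compute an optimal LP solution $x$ and a number $\varepsilon\in(0,1)$ such that*
$$x_v\in\Big\{0,\ \frac{1-\varepsilon}2,\ \frac12,\ \frac{1+\varepsilon}2,\ 1\Big\}\qquad\text{for all }v.$$
*If $k=2$, we can also ensure that no edge joins two vertices of value $\frac{1-\varepsilon}2$.*

*Proof.* Take an optimal solution and sort the vertices not fixed by the guess by $t_v=\min(x_v,1-x_v)$. Let the $t_v$ vary in $[0,\frac12]$, keeping their order and keeping each $x_v$ on its side of $\frac12$. This defines a simplex. No expression $1-x_u-x_v$ changes sign on it, so $U$ is affine there.

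Minimize the weight over the intersection of the simplex with $U\le s$. An optimal extreme point lies on an edge of the simplex. There the $t_v$ take at most one value other than 0 and $\frac12$, as required.

For $k=2$, use instead $t_v=x_v$ on one color and $t_v=1-x_v$ on the other, varying in $[0,1]$. The same argument leaves at most one fractional value of $t_v$. All vertices with $0<x_v<\frac12$ then have the same color. □

Let $Z,L,H,R,O$ be the sets of vertices with the five values, in increasing order. We will always omit $Z$ and pick $O$. So we specify omission vectors only on $L\cup H\cup R$, and scaling a vector affects only these coordinates. Define
$$a_L=p(Z,L),\quad a_H=p(Z,H),\quad a_R=p(Z,R),\quad b=p(L,L),\quad c=p(L,H),$$
where $p(X,Y)$ is the profit of the edges between $X$ and $Y$, each counted once.

Delete the edges inside $Z$, subtract their profit from $s$, and scale profits so that $s=1$. If the remaining budget is zero, the five numbers above vanish. Every vector constructed below then has load zero, so we may still proceed with $s=1$.

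Put
$$T=a_L+a_H+a_R,\qquad D(\xi)=(1+\xi)a_L+a_H+(1-\xi)a_R+\xi(2b+c).$$
The function $D$ is affine and $D(0)=T$. The value $D(\xi)/2$ is what $U(x)$ becomes when $\varepsilon$ is replaced by $\xi\in[0,1]$. In particular,
$$D(\varepsilon)\le2.\tag{1}$$

A *plan* is a finite list of omission vectors of load at most 1, each with a nonnegative multiplicity. Its *mass* is the sum of the multiplicities. Its *total* is the corresponding linear combination of the vectors. Plans can be added, and their multiplicities can be scaled. The basic way to build one is to offer each color in turn an increase of its omission probabilities.

**Lemma 3.** *Let $q,d\ge0$ with $q+d\le1$, and let $d^i$ be the restriction of $d$ to color $i$. Set*
$$\beta=F(q),\qquad\Lambda_i=F(q+d^i)-\beta,\qquad\Lambda=\sum_i\Lambda_i.$$
*If $g\ge1$ and $g\beta+\Lambda\le g$, there is a plan of mass $k-1+g$ with total $(k-1+g)q+d$.*

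*Proof.* The hypothesis gives $\beta\le1$. Let $t_i=\Lambda_i/(1-\beta)$, taking $t_i=0$ when $\Lambda_i=0$. Then $\sum_it_i\le g$, so
$$\sum_i\max(1,t_i)\le k-1+\max\Big(1,\sum_it_i\Big)\le k-1+g.$$
Choose $M_i\ge\max(1,t_i)$ with sum $k-1+g$, and give $q+d^i/M_i$ multiplicity $M_i$. A color class contains no edge, so $F$ is affine in the direction $d^i$. The load of this vector is therefore $\beta+\Lambda_i/M_i\le1$. □

One choice of $q$ and $d$ will be used twice. For $\xi\in[0,1]$, let
$$q=\xi\mathbf1_L,\qquad d=(1-\xi)\mathbf1_L+\mathbf1_H.\tag{2}$$
Then $\beta=\xi a_L+\xi^2b$ and $\Lambda=(1-\xi)a_L+a_H+\xi c+2\xi(1-\xi)b$. Hence
$$2\beta+\Lambda=(1+\xi)a_L+a_H+\xi(2b+c)\le D(\xi).\tag{3}$$

The next lemma is the core of the proof.

**Lemma 4.** *Let $\tau=k\varepsilon$. We can compute a plan of mass at most $k+1$ whose total has weight at least*
$$\Theta:=(1+\tau)\,w(L)+w(H)+(1-\tau)\,w(R).$$

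*Proof.* There are five cases.

*Case 1: $\tau\ge1$.* Use (2) with $\xi=\varepsilon$. By (1) and (3), Lemma 3 applies with $g=2$. The mass is $k+1$. The total is $1+\tau$ on $L$, 1 on $H$, and $0\ge1-\tau$ on $R$.

From now on $\tau<1$. Write $\bar T=\max(1,T)$. Apply Lemma 3 with $q=0$, $d=\mathbf1$ and $g=\bar T$, for which $\beta=0$ and $\Lambda=T$. This gives a plan $Q$ of mass $k-1+\bar T$ whose total is 1 everywhere.

*Case 2: $T>2$.* By (1), $D$ is decreasing, so $D(1)<2$. Replacing $\varepsilon$ by 1 thus keeps $x$ feasible, and it changes the weight by $(1-\varepsilon)(w(R)-w(L))/2$. Since $x$ is optimal, $w(R)\ge w(L)$.

Let $T'=\max(1,D(1))<2$. Use (2) with $\xi=1$. Since $T'\beta+\Lambda\le2\beta+\Lambda\le T'$, Lemma 3 gives a plan $P$ of mass $k-1+T'$. Its total is 1 on $H$ and $k-1+T'\ge2$ on $L$.

Choose $\lambda\in(0,1)$ with $\lambda T+(1-\lambda)T'=2$. The plan $\lambda Q+(1-\lambda)P$ has mass $k+1$. Its total is at least $2-\lambda$ on $L$, is 1 on $H$, and is $\lambda$ on $R$. As $w(R)\ge w(L)$, it suffices to show that $\lambda\ge1-\tau$.

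We show $\lambda\ge1-2\varepsilon$, which is equivalent to $(1-2\varepsilon)T+2\varepsilon T'\le2$. If $T'=D(1)$, the left side is $D(2\varepsilon)\le2$. If $T'=1$, use $(1-\varepsilon)T\le D(\varepsilon)\le2$ to get
$$(1-2\varepsilon)T+2\varepsilon\le(1-\varepsilon)^2T+2\varepsilon\le2.$$

From now on $T\le2$. Let $\beta_0=a_L/k+b/k^2$.

*Case 3: $\beta_0>1$ and $T\le1$.* By (1), $a_L/2+\varepsilon b\le1<\beta_0$. This forces $\varepsilon<1/k^2$, so $\tau<\frac12$ and $\tau^2<\varepsilon$. The vector $\tau\mathbf1_L$ has load $\tau a_L+\tau^2b\le1$. Add it to $Q$ with multiplicity 1. The mass becomes $k+1$, and the total is $1+\tau$ on $L$ and 1 elsewhere.

For the last two cases, set
$$g=2+\frac{(1-\tau)(2-T)}\tau\ \ge2.$$
Since $D(\varepsilon)=(1-\tau)T+\tau D(1/k)$, inequality (1) gives
$$\Big(1+\frac1k\Big)a_L+a_H+\frac{2b+c}k\le D(1/k)\le g.\tag{4}$$
It is enough to find a plan $P$ with total 2 on $L$, total 1 on $H$, and mass at most
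$$k+1+\frac{(1-\tau)(2-\bar T)}\tau.\tag{5}$$
Indeed, $(1-\tau)Q+\tau P$ then has mass at most $k+1$, and its total has weight at least $\Theta$.

*Case 4: $\beta_0>1$ and $T>1$.* Here $k\ge3$, because for $k=2$ Lemma 2 gives $b=0$ and hence $\beta_0\le T/2\le1$. The bound (5) equals $N:=k-1+g$. By (4) and $a_L\le2$,
$$g\ge2k\beta_0-\Big(1-\frac1k\Big)a_L>2k-2\ge k+1\ge4.$$

Take $q=\frac2N\mathbf1_L$ and $d=\mathbf1_H$, so that $\beta=2a_L/N+4b/N^2$ and $\Lambda=a_H+2c/N$. Then
$$\begin{aligned}
N(g\beta+\Lambda)&\le2ga_L+Na_H+2(2b+c)\\
&\le2kg+(2a_L+a_H)(g-k-1)\\
&\le2kg+g(g-k-1)\ =\ Ng.
\end{aligned}$$
The first line uses $g\le N$, the second uses (4), and the third uses $2a_L+a_H\le2T\le4\le g$. Lemma 3 now gives $P$.

*Case 5: $\beta_0\le1$.* Use (2) with $\xi=1/k$. Then $\beta=\beta_0\le1$, and $2\beta+\Lambda\le g$ by (3) and (4). For any $M_i\ge1$ with sum $k+1$, give $q^i=q+d^i/M_i$ multiplicity $M_i$. The total is 2 on $L$ and 1 on $H$, but some loads may exceed 1. Define the *excess* of color $i$ as
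$$X_i=M_i\big(F(q^i)-1\big)^+=\big(\Lambda_i-M_i(1-\beta)\big)^+.$$

We can make $\sum_iX_i\le g-2$. Start with all $M_i=1$, and let $I$ be the set of colors with positive excess. Distribute the remaining unit among $I$, never giving a color more than it needs to reach excess zero. If all excesses reach zero, give what is left to any color. Otherwise $I\ne\emptyset$ and
$$\sum_iX_i=\sum_{i\in I}\Lambda_i-(|I|+1)(1-\beta)\le\Lambda-2(1-\beta)\le g-2.$$

We remove the excess by thinning. Let $\kappa=\max(1,2-T)$. If $F(q^i)>1$, put $\theta=(F(q^i)-1)/\kappa$, divide $q^i$ by $1+\theta$, and multiply its multiplicity by $1+\theta$. The total does not change.

To bound the new load, write $F(q^i)=f_1+f_2$, where $f_1\le T$ comes from edges with an endpoint in $Z$. The new load is
$$\frac{f_1}{1+\theta}+\frac{f_2}{(1+\theta)^2}=\frac{F(q^i)+\theta f_1}{(1+\theta)^2}.$$
If $\kappa=1$, the left side is at most $F(q^i)/(1+\theta)=1$. If $\kappa=2-T$, the numerator on the right is at most $1+\theta(2-T)+\theta T\le(1+\theta)^2$. In both cases the new load is at most 1.

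The mass has grown by $\sum_iX_i/\kappa\le(g-2)/\kappa=(1-\tau)(2-\bar T)/\tau$. So it satisfies (5). □

Some vector $q$ of this plan has $\sum_{v\in L\cup H\cup R}w_vq_v\ge\Theta/(k+1)$. Its cost is at most
$$w(O)+\frac k{k+1}\Big((1-\varepsilon)w(L)+w(H)+(1+\varepsilon)w(R)\Big)=w(O)+\rho\sum_{v\notin O}w_vx_v.$$
Since $\Gamma\subseteq O$, this is at most $w(\Gamma)+\rho(\mathrm{OPT}-w(\Gamma))$. Disallowed vertices lie in $Z$, and $\rho\ge\frac43$, so Lemma 1 applies.

For each of the $O(n^3)$ guesses we solve two linear programs and examine $O(k)$ explicit rational vectors. Theorem 1 follows.

## 4 Hardness

SSEH [22] asserts that for every $\eta>0$ there is a $\mu>0$ for which the following is NP-hard: given a regular graph, tell whether some set of a $\mu$ fraction of its vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We need it only through a theorem of Manurangsi on bicliques, stated here for the bipartite complement.

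**Fact [17].** *Assume SSEH. For every $\gamma>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish these cases.*

- *YES: some two sets of size at least $(\frac12-\gamma)n$, one from each side, have no edge between them.*
- *NO: every two sets of size at least $\gamma n$, one from each side, have an edge between them.*

To handle more than two colors we need a version on a single vertex set. Bhangale et al. [6] obtained related hardness results from a strong form of the Unique Games Conjecture. Below, *density* means relative size and graphs may have loops.

**Lemma 5.** *Assume SSEH. For every $\eta>0$, given a graph $K$, it is NP-hard to distinguish these cases.*

- *YES: $K$ has an independent set of density between $\frac12-\eta$ and $\frac12$.*
- *NO: every two vertex sets of density more than $\eta$, disjoint or not, are joined by an edge.*

*Proof.* We may assume $\eta<1$. Choose $r$ with $(3/4)^r\le\eta$, and take an instance of the Fact with $\gamma=\eta/(8r)$. Compute a maximal matching $X$. If $|X|<(1-\gamma)n$, the unmatched vertices exclude the NO case, and we output a single edge.

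Otherwise, for $u,v\in X$ write $u\to v$ if the left end of $u$ is adjacent to the right end of $v$. Extend this relation coordinatewise to $X^r$. The vertex set of $K$ is $X^r\times X^r$. Two vertices $(A,B)$ and $(A',B')$ are adjacent when $A\to B'$ and $A'\to B$.

In the YES case, let $S_1$ on the left and $S_0$ on the right be the two sets. Give $u\in X$ the label $f(u)=1$ if its left end is in $S_1$, and $f(u)=0$ if its right end is in $S_0$. No $u$ gets both labels, and each label has density at least $\frac12-2\gamma$. For labeled elements, $u\to v$ implies $f(u)\le f(v)$.

Let $I$ consist of the fully labeled pairs $(A,B)$ with $f(A)>f(B)$ in lexicographic order. An edge inside $I$ would give
$$f(A)>f(B)\ge f(A')>f(B')\ge f(A),$$
so $I$ is independent. A random pair has an unlabeled coordinate with probability at most $8r\gamma$. It is fully labeled with $f(A)=f(B)$ with probability at most $(\frac12+2\gamma)^r\le(3/4)^r$. By the symmetry between $A$ and $B$, the density of $I$ lies between $\frac12-\eta$ and $\frac12$.

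In the NO case, any two subsets of $X$ of density more than $2\gamma$ are linked by an arrow in each direction. We claim that any two subsets of $X^j$ of density more than $2j\gamma$ contain tuples linked in every coordinate, for any prescribed directions. In each set, the first coordinates whose fibers have density more than $2(j-1)\gamma$ have density more than $2\gamma$. Choose a linked pair of such coordinates, and apply induction to their fibers. Taking $j=2r$ proves the NO condition, since $4r\gamma\le\eta$. □

We now hide the example of Section 2 inside $K$. Let $K$ have $N$ vertices, and let $M=\lfloor N/\eta^2\rfloor+1$. For each vertex $u$ of $K$ and each color $i$, create a *cloud* $(u,i)$. It has $2M$ vertices if $i=1$ and $M$ vertices otherwise. Join clouds $(u,i)$ and $(v,j)$ completely whenever $i\ne j$ and $uv$ is an edge of $K$. Attach a leaf, of color 2, to every vertex of color 1. All weights and profits are 1, and $s=MN$.

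In the YES case, pick all clouds except those of the independent set $I$. Only $2M|I|\le s$ leaf edges are missed. The cover has size at most $(k+1)(\frac12+\eta)MN$.

In the NO case, take any feasible cover. We may assume that it has no leaves, since a leaf can be exchanged for its neighbor. It then omits at most $MN$ cloud vertices of each color. For color 1 this is forced by the leaf edges.

Call a cloud *open* if at least $\eta M$ of its vertices are omitted. Two joined open clouds would leave at least $\eta^2M^2>s$ edges uncovered. Hence at most one color has more than $\eta N$ open clouds. Every other color has at most $3\eta MN$ omitted cloud vertices. The cover therefore has size at least $k(1-3\eta)MN$. As $\eta\to0$, the ratio between the two cases tends to $\rho$.

**Theorem 2.** *Assume SSEH. For every fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate* PARTIAL VERTEX COVER *within $2-\frac2{k+1}-\epsilon$ on simple graphs with unit weights, unit profits and a given $k$-coloring.*

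With equal clouds, no leaves and $s=0$, the same construction gives a gap tending to $2-\frac2k$. So under SSEH, the two thresholds differ by exactly one color.

## 5 Generalization

We now replace the coloring by an arbitrary algorithm for vertex cover. Suppose $\mathcal A$ runs in polynomial time and has ratio $2-\delta(N)$ on weighted graphs with at most $N$ vertices. Here $\delta(N)\in(0,1]$ is rational and computable in time polynomial in $N$. Write $\delta=\delta(4n^3)$.

The vertices omitted by OPT need not be independent, so running $\mathcal A$ on $G$ may tell us nothing. The following construction lets $\mathcal A$ tolerate edges at a price. We write $E[J]$ for the edges inside $J$.

**Lemma 6.** *Let $C\subseteq V$, and give each edge of $E[C]$ a penalty $\pi_e>0$. With one call to $\mathcal A$ we can find $q\in[0,1]^C$ such that $Y=\sum_vw_vq_v$ satisfies*
$$\sum_{\{u,v\}\in E[C]}\pi_{uv}q_uq_v\le Y$$
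*and, for every $J\subseteq C$,*
$$Y\ge w(C)-(2-\delta)\big(w(C\setminus J)+\pi(E[J])\big).$$
*If every penalty is at least $2\max_vw_v$, the support of $q$ is independent.*

*Proof.* Take a prime $P\in[n,2n]$ and identify the vertices with distinct residues modulo $P$. For each neighbor $u\in C$ of $v\in C$, put $r_{vu}=\pi_{uv}/(2w_v)$. Make $P^2$ copies $(v,i,j)$ of $v$, each of weight $w_v/P^2$. The *list* of $(v,i,j)$ consists of the neighbors $u$ with
$$(iu+j)\bmod P<\lfloor Pr_{vu}\rfloor.$$
Join each copy to all copies of the vertices on its list. The new graph has at most $4n^3$ vertices. For a random copy of $v$, the events that the various neighbors are listed are pairwise independent.

Given $J$, take all copies of $C\setminus J$, together with the copies of vertices of $J$ whose lists meet $J$. This is a vertex cover. By the union bound it weighs at most $w(C\setminus J)+\pi(E[J])$. Run $\mathcal A$, and let $q_v$ be the fraction of the copies of $v$ that it omits. The lower bound on $Y$ follows.

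Let $J'$ be the support of $q$, and fix $v\in J'$. The list of an omitted copy of $v$ avoids $J'$. In particular $r_{vu}<1$ for every neighbor $u\in J'$, which proves the last claim.

Let $t_v$ be the sum of these $r_{vu}$. For a random copy of $v$, the number of listed vertices in $J'$ has mean $t\ge t_v-1$ and second moment at most $t+t^2$. By Cauchy–Schwarz, it is zero with probability at most $1/(1+t)$. Thus $q_vt_v\le1$, and
$$\sum_{E[J']}\pi_{uv}q_uq_v\le\sum_{E[J']}\pi_{uv}\frac{q_u^2+q_v^2}2=\sum_{v\in J'}w_vt_vq_v^2\le Y.\qquad\square$$

Make the guess of Section 2, and delete $\Gamma$ and its edges. Let $S=\mathrm{OPT}\setminus\Gamma$, let $x$ be an optimal LP solution, and set $\gamma=\delta/256$. By Lemma 1, it suffices to find an omission vector of load at most $s$ and cost at most $(2-\gamma)w(S)$ that is 1 on disallowed vertices. If $x=0$, we omit everything. Otherwise, scale the weights so that $\sum_vw_vx_v=1\le w(S)$.

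We will use the following consequence of the AM–GM inequality, valid for $y,y'\ge0$:
$$(1-2y)^+(1-2y')^+\le\sqrt{(1-2y)^+(1-2y')^+}\le(1-y-y')^+.\tag{6}$$

Our first candidate is $q_v=(1-2x_v)^+(1+x_v)$. Since $(1-2x_v)(1+x_v)^2\le1$, we have $q_v\le\sqrt{(1-2x_v)^+}$. By (6), its load is at most $U(x)\le s$. Its cost is $2-\Delta$, where
$$\Delta=\sum_{x_v<1/2}w_vx_v(1-2x_v)+\sum_{x_v\ge1/2}w_v(2x_v-1).$$
This candidate is good enough if $\Delta\ge\gamma$ or $w(S)\ge1+\gamma$. Assume from now on that neither holds.

Let $V_0=\{v:x_v<\frac14\}$ and $C=\{v:\frac14\le x_v\le\frac58\}$. Comparing term by term with $\Delta$ gives
$$\sum_{v\notin C}w_vx_v+\sum_{v\in C}w_v|1-2x_v|\le4\Delta<4\gamma.\tag{7}$$
In particular, $w(C)\ge2-8\gamma$.

Our second candidate starts from the vector $q^0$ that equals $1-2x_v$ on $V_0$ and 0 elsewhere. By (7), its cost is at most $2+4\gamma$. Let $\sigma=s-F(q^0)$ be its spare budget. The LP misses at least $\frac18$ of each edge between $C$ and $V_0$, so (6) gives
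$$\sigma\ge p(C,V_0)/8.\tag{8}$$

The optimum may be buying additional budget inside $V_0$. Give each edge of $E[V_0]$ the residual profit $p'_{uv}=p_{uv}q^0_uq^0_v$. Let $B$ be the residual profit covered by $S$, and let $\zeta=w(S\cap V_0)$. Then $S$ misses profit at least $F(q^0)-B$ inside $V_0$. For $J=C\setminus S$, it follows that
$$p(E[J])\le\sigma+B,\qquad w(C\setminus J)\le1+\gamma-\zeta.$$

Suppose first that $\sigma+B>0$, and let $z^*=(\zeta+\delta/8)/(\sigma+B)$. This number has polynomial bit length. By trying polynomially many powers of two, we may assume that we know some $z\in[z^*/2,z^*]$. Apply Lemma 6 with $\pi=zp$. The resulting vector $q$ satisfies
$$Y\ge2-8\gamma-(2-\delta)\Big(1+\gamma+\frac\delta8\Big)\ge\frac{3\delta}4-10\gamma\ge\frac\delta2.$$

Set $\theta=\delta/(32Y)\le\frac1{16}$, and consider $q^0+\theta q$. The cost falls by $\theta Y=8\gamma$. By (8), the edges between $C$ and $V_0$ add load at most $\sigma/2$. The edges inside $C$ add at most
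$$\frac{\theta^2Y}z\le\frac\gamma{z^*}=t(\sigma+B),\qquad\text{where }t=\frac\gamma{\zeta+\delta/8}.$$
We have $t\le\frac1{32}$ and $t\zeta\le\gamma$. The load of $q^0+\theta q$ is therefore at most $s+tB$.

If $\sigma+B=0$, we instead take $z$ large enough for the last claim of Lemma 6. The bound on $Y$ still holds because $J$ spans no edge. By that claim and (8), no load is added, and we put $t=0$.

It remains to remove the actual overshoot $A\le tB$, if there is one. Solve the linear program
$$\min\sum_{v\in V_0}w_vy_v\quad\text{subject to}\quad\sum_{E[V_0]}p'_{uv}\min(1,y_u+y_v)\ge A,$$
with $y\ge0$ and $y=0$ on disallowed vertices. The vector $t\mathbf1_{S\cap V_0}$ is feasible, so the value is at most $t\zeta\le\gamma$. Multiply each coordinate in $V_0$ by $(1-2y_v)^+$. By (6) the load falls by at least $A$, and the cost rises by at most $2\gamma$.

The final vector is 1 on disallowed vertices and has load at most $s$. Its cost is at most $2+4\gamma-8\gamma+2\gamma\le(2-\gamma)w(S)$. We have proved the following.

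**Theorem 3.** *Let $\delta(N)\in(0,1]$ be rational and computable in time polynomial in $N$. If weighted* VERTEX COVER *has a polynomial-time $(2-\delta(N))$-approximation on graphs with at most $N$ vertices, then* PARTIAL VERTEX COVER, *with arbitrary weights and profits, has a polynomial-time $(2-\delta(4n^3)/256)$-approximation on graphs with $n$ vertices.*

The reduction is deterministic. If $\mathcal A$ is randomized, we repeat each call and keep the lightest cover. Karakostas [14] achieves $\delta(N)=\Omega(1/\sqrt{\log N})$. His bound extends to weighted graphs by the standard device of rounding the weights and replacing each vertex by polynomially many twins. Hence partial vertex cover has a randomized polynomial-time $(2-\Omega(1/\sqrt{\log n}))$-approximation.

## 6 Conclusion

Allowing uncovered edges costs at most one color in Hochbaum's bound, and exactly one under SSEH. On general graphs it costs at most a constant factor in the distance from 2, with a polynomial change in the number of vertices.

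Three questions remain open. Our algorithms guess exhaustively and solve linear programs, and it would be interesting to approach the running time of [19]. We do not know whether Theorem 2 holds without SSEH. We also do not know whether Theorem 3 extends to the PARTIAL CAPACITATED VERTEX COVER problem of [19].
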